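# SHARP GROWTH BOUNDS FOR SINGLE-QUERY SOFTMAX ATTENTION ON GENERIC INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast gradient training can make the key–query matrix $KQ^\top$ grow. We consider a head of dimension $k$ in which each query has its own keys. The head has bounded inputs and sits inside any smooth definable network satisfying mild derivative bounds. For almost every fixed additive perturbation of its inputs, and every initialization, we prove
$$\|KQ^\top\|=O\big(t^{2k/(2k+1)}(\log t)^{1/(2k+1)}\big).$$
If the query inputs are not trained, the bound improves to $O(t^{2/3}(\log t)^{1/3})$ in every dimension. Both bounds hold for gradient flow and for gradient descent with sufficient decrease. Both are sharp, including the logarithms. For one-layer classifiers with scalar values separate from the keys, each is attained on an open set of datasets by every gradient flow that minimizes the loss. The first construction uses learned embeddings with weight decay and covers every $k$. The second uses fixed tokens in $\mathbb R^3$ and $k=2$. In both, attention selects tokens while its normalized token margin tends to zero. When the other parameters stay bounded, we also obtain sharp global convergence rates for the loss under gradient flow. Without genericity, no exponent below one holds for all datasets, even for $k=1$.

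## 1 INTRODUCTION

Most of the theory of attention training is modeled on logistic regression. On separable data, the weights of a linear classifier grow like $\log t$ along a direction of positive margin (Soudry et al., 2018). The analogous results for attention describe a key–query matrix that diverges along a maximum-margin separator of tokens (Tarzanagh et al., 2023a;b; Sheen et al., 2024). They need conditions on the token scores, the initialization, or the limit. In practice, growth of attention logits is a known cause of unstable training (Dehghani et al., 2023; Wortsman et al., 2024).

Anonymous (2026) proves a bound with no conditions on the token geometry. In a jointly trained one-layer classifier that has reached low loss, the attention weights satisfy $\|KQ^\top\|=O(r^\theta\log r)$, where $r$ is the squared scale of the output head and $\theta<1$. This estimate is the key step in that paper's proof of directional convergence. Its exponent comes from a general Łojasiewicz inequality and is exponentially close to one in the squared token dimension. Between this bound and the logarithmic growth suggested by margin theory, almost every rate remains possible.

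We show that polynomial growth occurs on open sets of data, and we find the largest rate that generic data allow. We study a head
$$z_{ij}=x_{ij}^\top KQ^\top q_i,\qquad p_i=\mathrm{softmax}(z_i),\qquad K,Q\in\mathbb R^{d\times k},$$
whose inputs $q_i,x_{ij}$ may be produced by other trained layers.

### 1.1 Main Results

The table lists the worst case over initializations for almost every value of the head's inputs. Each query has its own keys, the inputs remain bounded, and the network satisfies the regularity conditions of Section 4.1. The last column concerns gradient flow with the remaining parameters bounded.

| Query inputs | Growth of $KQ^\top$ | $\mathcal L(t)-\mathcal L(\infty)$ |
|---|---|---|
| fixed | $t^{2/3}(\log t)^{1/3}$ | $(\log t/t)^{1/3}$ |
| trained | $t^{2k/(2k+1)}(\log t)^{1/(2k+1)}$ | $(\log t/t)^{1/(2k+1)}$ |

**Our Contribution.** Part I proves the upper bounds (Theorems 4.1 and 4.2). The exponents do not depend on the depth, the sample size, the sequence length, or the token dimension. For the model of Anonymous (2026), under exponential-loss gradient flow and for almost every dataset, the same argument gives $\theta=2/3$ (Corollary 4.3).

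Part II shows that all four entries are attained on open sets of datasets (Theorem 5.1). The examples are one-layer classifiers with scalar values and a trained readout. The first line is attained with $d=3$ and $k=2$. The second is attained for every $k$, with learned embeddings under weight decay. The token margin of $KQ^\top/\|KQ^\top\|$ vanishes in these examples, so the limiting direction is not a positive-margin separator. On exceptional data, the growth exponent can be arbitrarily close to one (Proposition 5.2).

## 2 RELATED WORK

**Attention margins.** Tarzanagh et al. (2023a;b) introduce the token-separation SVM and prove local convergence, as well as global convergence under further conditions. Sheen et al. (2024) treat separate key and query factors, assuming that a margin-normalized limit exists. Vasudeva et al. (2025) prove rates for normalized updates on structured data. Our upper bounds require neither token separability nor convergence of a direction.

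**The attention scale.** The closest result is Lemma C.1 of Anonymous (2026), which covers every dataset in a one-layer model. We take from it the observation that only logit gaps of logarithmic size contribute to the gradient. Liu et al. (2026) derive a one-third time exponent for a softmax student aligned with a sharply peaked teacher. Our exponents concern finite datasets and hold from arbitrary initialization.

**Diverging factors and tame geometry.** Non-attained infima are familiar in low-rank approximation (de Silva & Lim, 2008), and Razin & Cohen (2020) show that factorized matrix completion can drive all norms to infinity. Our fixed-input examples use a related rank obstruction. Lemma A.1 is a relative of Verdier regularity for definable sets (Loi, 1998); we give a direct proof. The passage from weight growth to loss decay uses the non-oscillation theorem of Do et al. (2026).

## 3 PRELIMINARIES

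### 3.1 A head inside a network

Write $\Theta=(K,Q,\vartheta)$, where $\vartheta$ collects all other parameters, and put $M=KQ^\top$. The head processes finitely many *rows*. Row $i$ consists of one query and finitely many keys,
$$q_i=\bar q_i+\phi_i(\vartheta),\qquad x_{ij}=\bar x_{ij}+\phi_{ij}(\vartheta).$$
The data vector $\omega$ contains all $\bar q_i,\bar x_{ij}\in\mathbb R^d$, and possibly other data such as values. The loss has the form
$$\mathcal L(\Theta,\omega)=\Phi(p,\vartheta,\omega)\ge0. \tag{1}$$
We say that the queries are *fixed* if every $\phi_i$ is zero. A factor $1/\sqrt d$ can be absorbed into the queries.

If $\phi=0$, this is the usual one-layer model, and "almost every $\omega$" means almost every dataset. The same is true when $\phi$ adds learned embeddings. In a deep network, $\phi$ gives the hidden states on a fixed training set, and $\omega$ is an arbitrarily small perturbation of them. In all cases the keys of different rows are perturbed separately. We make no claim for exactly shared keys, or for perturbing only the raw input of a deep network.

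### 3.2 Optimization dynamics

We consider gradient flow $\dot\Theta=-\nabla\mathcal L$ and gradient descent $\Theta_{l+1}=\Theta_l-\eta_l\nabla\mathcal L(\Theta_l)$. For gradient descent, time is $t=\sum_{j<l}\eta_j$. For $\nu\ge1$, define
$$B_\nu(t)=t^{\nu/(\nu+1)}(\log t)^{1/(\nu+1)}.$$
An unmarked matrix norm is the operator norm, and $\|\Theta\|$ is Euclidean. Constants may depend on the model, the data, and the trajectory.

### 3.3 Definable functions

*Definable* means definable in the real exponential field, which is o-minimal (Wilkie, 1996). Finite compositions of linear layers, softmax, normalization layers, sigmoidal activations, and the usual losses are definable. We use definable choice, cell decomposition, and the monotonicity theorem (van den Dries, 1998). Theorem 4.2 and Part II also rely on the following results. Let $\mathcal L$ be a definable $C^1$ function on a Euclidean space.

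**(T1) Non-oscillation** (Do et al., 2026, Theorem 1.1). The set of times that a gradient trajectory of $\mathcal L$ spends in a definable set is a finite union of intervals and points. The trajectory may be unbounded.

**(T2) Finiteness of generalized critical values** (D'Acunto, 2000, with the definable Sard theorem). Only finitely many real numbers are limits of $\mathcal L(\Theta_j)$ along sequences with $(1+\|\Theta_j\|)\|\nabla\mathcal L(\Theta_j)\|\to0$.

## 4 PART I: UPPER BOUNDS ON THE ATTENTION SCALE

### 4.1 Model and training assumptions

**(A1) Regularity.** The maps $\phi$ and $\Phi$ are $C^2$ and definable.

**(A2) Bounded inputs.** Along the trajectory, $q_i$, $x_{ij}$ and the partial derivative $\partial_\omega\Phi$ are bounded, and $\|\partial_p\Phi\|$ is bounded by a polynomial in $\|\Theta\|$.

The derivative $\partial_\omega\Phi$ is taken with attention probabilities held fixed. It vanishes when $\omega$ enters only through the logits. Inputs are bounded if they are fixed, normalized with a fixed gain, or learned embeddings under weight decay. In particular, both assumptions hold on every trajectory of the one-layer model with a fixed linear head and exponential or logistic loss.

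For gradient descent we also assume:

**(S1) Sufficient decrease.** The steps are bounded, $\sum_l\eta_l=\infty$, and $\mathcal L(\Theta_{l+1})\le\mathcal L(\Theta_l)-c\eta_l\|\nabla\mathcal L(\Theta_l)\|^2$ for some $c>0$.

### 4.2 Weight growth and convergence rates

Throughout this section, $\nu=2$ if the queries are fixed and $\nu=2k$ otherwise.

**Theorem 4.1 (Generic growth bound).** *Assume* (A1). *For almost every $\omega$, every gradient flow trajectory satisfying* (A2) *obeys*
$$\|K\|_F^2+\|Q\|_F^2=O(B_\nu(t)),\qquad\text{and hence}\qquad\|KQ^\top\|=O(B_\nu(t)).$$
*The same holds for every gradient descent trajectory satisfying* (A2) *and* (S1).

The exceptional set does not depend on the initialization. The parameters $\vartheta$ need not converge or stay bounded.

**Theorem 4.2 (Global convergence rate).** *For the gradient flows of Theorem 4.1, suppose also that $\|\vartheta\|^2=O(B_\nu(t))$, as holds when $\vartheta$ is bounded. Then*
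$$\mathcal L(t)-\mathcal L(\infty)=O\big((\log t/t)^{1/(\nu+1)}\big).$$

The limit $\mathcal L(\infty)$ need not be the global infimum.

When a homogeneous readout drives the loss to zero, its squared scale takes the place of time. Consider the classifier of Anonymous (2026), with fixed inputs, margins $m_i=y_i\sum_jp_{ij}x_{ij}^\top VWa$, and $r=(\|V\|_F^2+\|W\|_F^2+\|a\|^2)/3$.

**Corollary 4.3 (Joint training with a cubic readout).** *For almost every choice of tokens and queries, every exponential-loss gradient flow on $(Q,K,V,W,a)$ that reaches $\sum_ie^{-m_i}<1$ satisfies*
$$\|K\|_F^2+\|Q\|_F^2=O\big(r^{2/3}(\log r)^{1/3}\big).$$

### 4.3 Why these exponents appear

For generic data, the gradient of the loss with respect to the head's inputs is bounded on average along training (Lemma A.1). This gradient contains a factor $M$. A row whose query sees a large part of $M$ must therefore exert a small force on it.

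Suppose that the singular values of $M$ have a gap of ratio $R$. A row with a small force contributes little to the growth of the singular values above the gap. A row with a large force is nearly orthogonal to them, on both the query side and the key side. Balancing the two cases shows that their sum grows at speed $O(R^{-1/2})$.

There are at most $k$ nonzero singular values between the softmax scale $\log t$ and $\|M\|$. Some gap therefore has $R\ge(\|M\|/\log t)^{1/k}$, which leads to the exponent $2k/(2k+1)$. The gap may move during training, and Appendix B.1 constructs one potential that follows it. Fixed generic queries admit a better argument, because fewer than $d$ of them can be close to any hyperplane (Appendix B.2).

## 5 PART II: DATASETS THAT ATTAIN THE BOUNDS

### 5.1 A jointly trained classifier

Give each token a scalar $b_{ij}$, its value multiplied by the label. Let $\ell$ be the exponential or logistic loss, and train $K$, $Q$ and a scalar readout $v$ on
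$$\mathcal L=\sum_i\ell(vf_i)+\tfrac12\|P\|^2,\qquad f_i=\sum_jp_{ij}b_{ij}. \tag{2}$$
In the *fixed-input model*, $P$ is absent and $\phi=0$. In the *learned-embedding model*, $P$ consists of one trained vector for each query and each key, added to that query or key. The data are $\omega=(\bar q_i,\bar x_{ij},b_{ij})$. Write $\mathcal L_*=\inf_\Theta\mathcal L$.

Our constructions designate certain *selection rows*, each with a target token $j=0$. Let $\Delta$ be the least gap $z_{i0}-z_{ij}$, $j\ne0$, over those rows.

### 5.2 Exact rates and vanishing margins

**Theorem 5.1 (Sharpness on open sets).** *Consider either*

1. *the fixed-input model with $d=3$, $k=2$ and $\nu=2$; or*
2. *the learned-embedding model with any $d=k\ge1$ and $\nu=2k$.*

*For suitable numbers of rows and tokens, there is a nonempty open set of datasets with the following property. Every gradient flow with $\mathcal L(t)\to\mathcal L_*$ satisfies*
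$$\|KQ^\top\|\asymp t^{\nu/(\nu+1)}(\log t)^{1/(\nu+1)},\qquad\mathcal L(t)-\mathcal L_*\asymp(\log t/t)^{1/(\nu+1)},$$
$$\Delta\to\infty,\qquad\Delta/\|KQ^\top\|\to0.$$
*These flows include all those starting in the open set $\{\mathcal L<\mathcal L_*+\varepsilon\}$, for some $\varepsilon>0$ depending on the dataset.*

**Proof mechanism.** The best loss is approached at the boundary of the region in which the targets can be selected. Staying at distance $\epsilon$ from that boundary costs order $\epsilon$. At that distance, the available normalized token margin is only $O(\epsilon^\nu)$. Training therefore gives up margin and compensates with larger logits. In the first case, the rank constraint links two scales. In the second, each of $k$ singular values must exceed the preceding scale by a factor of order $\epsilon^{-2}$.

**Proposition 5.2 (Genericity is necessary).** *For every $\theta<1$, there is a dataset for the fixed-input model with $k=1$ on which no loss-minimizing gradient flow satisfies $\|KQ^\top\|=O(t^\theta)$. Such flows start from a nonempty open set.*

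## 6 CONCLUSION

For single-query heads with bounded generic inputs, the worst-case growth of the key–query matrix is polynomial, with an explicit exponent. This exponent is $2/3$ for fixed queries and $2k/(2k+1)$ for trained inputs. On the open sets that attain it, minimizing the loss forces the normalized token margin to zero.

Two questions remain. We do not know the generic exponent when many queries share exactly the same keys, as in full self-attention. We also do not know whether Corollary 4.3 is sharp, since our examples have positive limiting loss and values separate from the keys.

## A GENERIC SENSITIVITY AND BASIC ESTIMATES

**Lemma A.1 (Generic sensitivity).** *Let $F(\Theta,\omega)$ be $C^1$ and definable, and let $F_0>0$. Outside a closed null set of $\omega$, there is $C(\omega)$ such that*
$$\|\nabla_\omega F\|\le C(\omega)\big(1+\|\Theta\|\,\|\nabla_\Theta F\|\big)\qquad\text{whenever }|F(\Theta,\omega)|\le F_0.$$

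*Proof.* Let $\psi(\omega,\rho)$ be the maximum of $\|\nabla_\omega F\|/(1+\rho\|\nabla_\Theta F\|)$ over the compact set $\{\|\Theta\|=\rho,\ |F|\le F_0\}$. Choose a maximizer $\rho\,u(\omega,\rho)$ definably, and put $g(\omega,\rho)=F(\rho u,\omega)$. If the set is empty, let $\psi$, $u$ and $g$ be zero. Thus $\|u\|\le1$ and $|g|\le F_0$.

Fix $\rho$. Near almost every $\omega$, the maps $u,g$ are $C^1$, and the set is either always empty or always nonempty. In the latter case the chain rule gives $\nabla_\omega F=\nabla_\omega g-\rho(D_\omega u)^\top\nabla_\Theta F$. Hence
$$\psi\le\|\nabla_\omega g\|+\|D_\omega u\|\qquad\text{for almost every }\omega.$$

On a line parallel to a coordinate axis, each component of $(g,u)$ is piecewise monotone. By cell decomposition, the number of pieces is bounded independently of the line and of $\rho$. These components are bounded, so Fubini's theorem gives $\int_U\psi(\omega,\rho)\,d\omega\le C_U$ for every box $U$, uniformly in $\rho$.

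For each $\omega$, the definable function $\psi(\omega,\cdot)$ has a limit in $[0,\infty]$ as $\rho\to\infty$. By Fatou's lemma this limit is finite almost everywhere. The set where it is infinite is definable and null, so its closure is null. This proves the inequality for large $\|\Theta\|$, and continuity covers bounded $\Theta$. □

We prove Theorem 4.1 for any objective $F=\Phi(p,\vartheta,\omega)$ and any trajectory that satisfy (A1), (A2) and
$$|F|\le C,\quad\|\Theta\|\le C\sqrt{1+t},\quad\int_0^\infty\|\nabla F\|^2dt<\infty,\quad(\dot K,\dot Q)=-\chi(t)\nabla_{K,Q}F, \tag{3}$$
with $0\le\chi\le C$. For gradient flow, take $F=\mathcal L$ and $\chi=1$. The energy identity and Cauchy–Schwarz give (3) and global existence. For gradient descent, (S1) gives the same statements, with integrals replaced by sums weighted by $\eta_l$. It also gives $\sum_l\|\Theta_{l+1}-\Theta_l\|^2<\infty$.

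The matrix $Q^\top Q-K^\top K$ is constant under the flow (Du et al., 2018). Under descent it changes only by summable quadratic terms. In both cases,
$$\|Q^\top Q-K^\top K\|\le b \tag{4}$$
for a constant $b$. It therefore suffices to bound $K$.

Take $\omega$ outside the exceptional sets of Lemma A.1 for all integer $F_0$. Fix a large horizon $T$, and put $\Lambda=1+\|\Theta\|\|\nabla F\|$. By (3),
$$\int_0^T\|\nabla F\|\,dt\le C\sqrt T,\qquad\int_0^T\Lambda\,dt\le CT. \tag{5}$$
Define
$$a_{ij}=-\frac{\partial F}{\partial z_{ij}},\qquad a_i=\sum_j|a_{ij}|,\qquad\kappa_i=\sum_ja_{ij}x_{ij},\qquad G=\sum_i\kappa_iq_i^\top.$$
Then $-\nabla_KF=GQ$, $-\nabla_QF=G^\top K$ and $\|\kappa_i\|\le Ca_i$.

**Lemma A.2 (Row estimates).** *Let $L=C_0\log T$ with $C_0$ sufficiently large. For $t\le T$,*
$$a_i\|Mq_i\|\le C\Lambda,\qquad\|M^\top\kappa_i\|\le C\Lambda,\qquad|\kappa_i^\top Mq_i|\le a_iL+T^{-1}. \tag{6}$$

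*Proof.* Up to the bounded term $\partial_\omega\Phi$, the negative gradients of $F$ in $\bar x_{ij}$ and $\bar q_i$ are $a_{ij}Mq_i$ and $M^\top\kappa_i$. Lemma A.1 gives the first two bounds.

Put $\gamma_{ij}=\max_hz_{ih}-z_{ij}$. Since $\sum_ja_{ij}=0$, we have $\kappa_i^\top Mq_i=-\sum_ja_{ij}\gamma_{ij}$. The terms with $\gamma_{ij}\le L$ contribute at most $a_iL$. By (A2) and (3),
$$|a_{ij}|\le2p_{ij}\|\partial_p\Phi\|\le T^Ce^{-\gamma_{ij}}.$$
The other terms therefore contribute at most $T^{-1}$ when $C_0$ is large. □

## B PROOF OF THE GROWTH BOUNDS

### B.1 Trained inputs

Let $\sigma_1\le\dots\le\sigma_k$ be the eigenvalues of $K^\top K$, and let $\sigma_0=0$. Put
$$R=(T/L)^{2/(2k+1)},\qquad\theta_m=LR^m\quad(0\le m\le k).$$
Take $T$ so large that $R\ge8$ and $L\ge1+4b$.

**Lemma B.1 (Growth across a spectral gap).** *Suppose that $\sigma_m\ge\theta_m/2$ and $\sigma_{m-1}\le2\theta_{m-1}$. Let $\Pi$ be the spectral projector of $K^\top K$ for $\sigma_m,\dots,\sigma_k$. Then*
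$$|\langle K\Pi,GQ\rangle|\le C\Lambda R^{-1/2}.$$

*Proof.* The inner product equals $\sum_iJ_i$, where $J_i=\langle\Pi\xi,\Pi\upsilon\rangle$, $\xi=K^\top\kappa_i$ and $\upsilon=Q^\top q_i$. Put $\Pi'=I-\Pi$. By (4), both $\|K\Pi'\|^2$ and $\|Q\Pi'\|^2$ are at most $3\theta_{m-1}$. Thus
$$\|\Pi'\xi\|\le Ca_i\sqrt{\theta_{m-1}},\qquad\|\Pi'\upsilon\|\le C\sqrt{\theta_{m-1}}.$$
Since $\langle\xi,\upsilon\rangle=\kappa_i^\top Mq_i$ and $L\le\theta_{m-1}$, the last bound in (6) gives
$$|J_i|\le Ca_i\theta_{m-1}+T^{-1}. \tag{7}$$

Next, $K\upsilon=Mq_i$ and $Q\xi=M^\top\kappa_i$. For $a_i>0$, the first two bounds in (6) and (4) give
$$\tfrac12\theta_m\|\Pi\upsilon\|^2\le\|K\upsilon\|^2\le C\Lambda^2/a_i^2,$$
$$\tfrac12\theta_m\|\Pi\xi\|^2\le\|K\xi\|^2\le C\Lambda^2+b\|\Pi\xi\|^2+Ca_i^2\theta_{m-1}.$$
Absorbing $b\|\Pi\xi\|^2$ on the left and multiplying, we obtain
$$|J_i|\le\frac{C\Lambda^2}{a_i\theta_m}+\frac{C\Lambda\sqrt{\theta_{m-1}}}{\theta_m}. \tag{8}$$
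Use (7) if $a_i\le\Lambda/\sqrt{\theta_{m-1}\theta_m}$, and (8) otherwise. □

*Proof of Theorem 4.1 with $\nu=2k$.* Put $S_m(K)=\sum_{j\ge m}\sigma_j$ and
$$U(K)=\max_{1\le m\le k+1}\ \sum_{j=m}^k(\sigma_j-\theta_j),$$
where the empty sum is zero. If $m\le k$ attains the maximum, comparison with $m+1$ and $m-1$ gives
$$\sigma_m\ge\theta_m,\qquad\sigma_{m-1}\le\theta_{m-1}. \tag{9}$$

Along the flow, $U$ is locally Lipschitz. At almost every time, its derivative is either zero or $\dot S_m=2\chi\langle K\Pi,GQ\rangle$ for an index satisfying (9). Lemma B.1 and (5) yield $U\le C+CTR^{-1/2}$ on $[0,T]$. Therefore
$$\sigma_k\le\theta_k+U\le LR^k+CTR^{-1/2}+C\le CB_{2k}(T).$$

For gradient descent, consider a step from $K$ to $K+D$. Let $m$ attain the maximum at $K+D$. If $m=k+1$, then $U$ does not increase. Otherwise (9) holds at $K+D$. The steps $D$ are bounded and $L$ is large, so Weyl's inequality shows that the hypotheses of Lemma B.1 hold at $K$. We claim that
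$$U(K+D)-U(K)\le S_m(K+D)-S_m(K)\le2\langle K\Pi,D\rangle+4\|D\|_F^2. \tag{10}$$

The first inequality follows from the choice of $m$. For the second, let $\hat\Pi$ be the corresponding projector for $K+D$. In an eigenbasis of $K^\top K$, put
$$X=\sum_{j\ge m}\sigma_j(1-\hat\Pi_{jj}),\qquad Y=\sum_{j<m}\sigma_j\hat\Pi_{jj}.$$
The projectors have equal rank and $\sigma_{m-1}\le\sigma_m/2$, so $Y\le X/2$. Direct expansion gives
$$\|K\hat\Pi\|_F^2=S_m(K)-(X-Y),\qquad\|K(\hat\Pi-\Pi)\|_F^2=X+Y\le3(X-Y).$$
Consequently,
$$S_m(K+D)\le S_m(K)+2\langle K\Pi,D\rangle+\|D\|_F^2+2\sqrt{3(X-Y)}\,\|D\|_F-(X-Y).$$
The last two terms sum to at most $3\|D\|_F^2$, which proves (10). Summing (10) gives the same bound on $U$ as for the flow. □

### B.2 Fixed queries

*Proof of Theorem 4.1 with $\nu=2$.* Exclude the closed null set on which some set of at most $d$ queries is linearly dependent. Then there is $c_1>0$ such that, for every $M\ne0$, the set
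$$\mathcal I=\{i:\|Mq_i\|\le c_1\|M\|\}$$
has fewer than $d$ elements. Put $B=T^{2/3}L^{1/3}$ and $\theta=T^{1/3}L^{2/3}$.

Consider a time at which $\|K\|_F^2\ge B$. By (4), $\|M\|^2\ge\|K\|^4-b\|K\|^2$, so $\|M\|\ge cB$. For large $T$, the set $\mathcal I_0=\{i:\|Mq_i\|\le\theta\}$ is therefore contained in $\mathcal I$. Let $(q_i^*)_{i\in\mathcal I}$ be the basis of the span of $(q_i)_{i\in\mathcal I}$ dual to those vectors, and set
$$E=\sum_{i\in\mathcal I_0}q_iq_i^{*\top}.$$
There are finitely many choices of $\mathcal I$, so the dual vectors are uniformly bounded and $\|ME\|\le C\theta$.

We bound the terms of $\langle G,M(I-E)\rangle=\sum_i\kappa_i^\top M(I-E)q_i$ by (6).

- For $i\in\mathcal I_0$, the term vanishes.
- For $i\in\mathcal I\setminus\mathcal I_0$, we have $Eq_i=0$ and $a_i\le C\Lambda/\theta$. The term is at most $C\Lambda L/\theta+T^{-1}$.
- For $i\notin\mathcal I$, we have $a_i\le C\Lambda/B$. The term is at most $C\Lambda\theta/B+T^{-1}$.

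Here $L/\theta=\theta/B=B/T$.

For $i\in\mathcal I_0$, put $\upsilon=Q^\top q_i$. By (4),
$$\|\upsilon\|^2=q_i^\top Q\upsilon\le C\big(\|K\upsilon\|+\sqrt b\,\|\upsilon\|\big)\le C(\theta+\|\upsilon\|).$$
Hence $\|Q^\top E\|_F\le C\sqrt\theta$, and
$$|\langle G,ME\rangle|\le\|G^\top K\|_F\|Q^\top E\|_F\le C\sqrt\theta\,\|\nabla F\|.$$
Whenever $\|K\|_F^2\ge B$, we have thus shown that
$$\frac d{dt}\|K\|_F^2=2\chi\langle G,M\rangle\le C\Lambda B/T+C\sqrt\theta\,\|\nabla F\|.$$
Integrate from the last time at which $\|K\|_F^2\le B$. Since $\sqrt{\theta T}=B$, (5) gives $\|K(T)\|_F^2\le CB$.

Under gradient descent, the additional quadratic terms have bounded sum, and a step that crosses the level $B$ ends below $2B$. The same bound follows. □

### B.3 The cubic readout

*Proof of Corollary 4.3.* We use the normalized margin of Lyu & Li (2020), in the form given by Anonymous (2026). Let
$$H=(V,W,a),\qquad\alpha=-\log\sum_ie^{-m_i},\qquad\Psi=\alpha/r^{3/2},\qquad\bar m=\sum_ie^{\alpha-m_i}m_i.$$
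After the stated threshold, $\alpha$ is positive and nondecreasing, and $\alpha\le\bar m\le Cr^{3/2}$.

Euler's identity gives $\langle H,\nabla_H\alpha\rangle=3\bar m$, so $\dot r=2\mathcal L\bar m>0$. If $r$ were bounded, $\dot r$ would be bounded below by a positive constant. Hence $r\to\infty$, and $d\Theta/dr=\nabla\alpha/(2\bar m)$.

Regard $H$ as a parameter vector with zero attention part. Then $\nabla\alpha=r^{3/2}\nabla\Psi+\alpha H/r$, and $\langle\nabla\Psi,H\rangle=3(\bar m-\alpha)/r^{3/2}\ge0$. With $\chi=r^{3/2}/(2\bar m)$, it follows that
$$\frac{d\Psi}{dr}\ge\chi\|\nabla\Psi\|^2,\qquad\frac{d(K,Q)}{dr}=\chi\nabla_{K,Q}\Psi.$$
Thus $\Psi$ is nondecreasing and bounded, and $\chi$ lies between positive constants. So (3) holds for $F=-\Psi$ with $r$ as time.

To make $F$ globally $C^2$, modify its denominator definably on $\{r<1\}$. The partial derivatives of $\Psi$ in the probabilities and in the value tokens are bounded, because $\|VWa\|\le r^{3/2}$. Hence (A2) holds, and Appendix B.2 applies. □

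## C FROM WEIGHT GROWTH TO LOSS DECAY

**Lemma C.1.** *Let $\mathcal L\ge0$ be $C^2$ and definable. Along any gradient flow, for large $t$,*
$$\mathcal L(t)-\mathcal L(\infty)\le C\int_t^\infty\frac{\|\Theta(s)-\Theta(s/2)\|^2}{s^2}\,ds.$$

*Proof.* The derivatives of the coordinates of $\Theta$, and that of $\|\nabla\mathcal L\|^2$, are definable functions of $\Theta$. By (T1), each eventually has constant sign. Thus every coordinate is eventually monotone. The speed $\|\dot\Theta\|$ is eventually monotone and square integrable, so it is eventually nonincreasing. For large $s$,
$$\frac s2\|\dot\Theta(s)\|\le\int_{s/2}^s\|\dot\Theta\|\le C\|\Theta(s)-\Theta(s/2)\|.$$
Substitute this into $\mathcal L(t)-\mathcal L(\infty)=\int_t^\infty\|\dot\Theta\|^2$. □

*Proof of Theorem 4.2.* We have $\|\Theta\|^2=O(B_\nu)$, so Lemma C.1 bounds the excess loss by $CB_\nu(t)/t$. □

**Common form of the constructions.** Every dataset below has one extra row with a single token of value $-1/2$. Every other row has a target token with key $0$ and value $2$, and distractors of value $1$. We describe such a row by its query and its *gap vectors* $h=x_{i0}-x_{ij}$; its logit gaps are $h^\top Mq_i$. Values will be perturbed by less than $1/10$.

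For fixed outputs $f_i\in[0.9,2.1]$, the loss is strictly convex and coercive in $v$, with negative derivative at zero. Its minimizer therefore lies in a fixed compact subset of $(0,\infty)$. Let $\Gamma(f)$ be the minimum over $v$ of the sum in (2). Then $\Gamma$ is $C^1$, and
$$-C\le\partial\Gamma/\partial f_i\le-c<0. \tag{11}$$
The *reduced loss* $\bar{\mathcal L}=\Gamma(f)+\frac12\|P\|^2$ is at most $\mathcal L$ and has the same infimum. Along every flow, $v$ and $P$ are bounded, so (A1) and (A2) hold.

Appendices D and E prove the following static estimate.

**Proposition C.2 (Cost of a token margin).** *In each case of Theorem 5.1, there is a nonempty open set of datasets, each of which admits $c>0$ such that $\bar{\mathcal L}-\mathcal L_*\le c$ implies $\Delta\ge1$ and*
$$\bar{\mathcal L}-\mathcal L_*\ge c\big[e^{-\Delta}+(\Delta/\|M\|)^{1/\nu}\big]. \tag{12}$$

*Proof of Theorem 5.1.* Setting $v=0$ and $P=0$ bounds $\mathcal L_*$ uniformly in the data. A single $F_0$ in Lemma A.1 therefore covers the tails of all loss-minimizing flows. Remove the corresponding closed null set, and that of Appendix B.2, from the open set of Proposition C.2.

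Along any flow, $\|\Theta\|=O(\sqrt t)$ and $\liminf t\|\nabla\mathcal L\|^2=0$. Hence $\mathcal L(\infty)$ is one of the finitely many values in (T2). Every flow that starts sufficiently close to $\mathcal L_*$ thus has $\mathcal L(t)\to\mathcal L_*$.

For a loss-minimizing flow, (12) gives $\Delta\to\infty$ and $\Delta/\|M\|\to0$. Put $\beta=3+\|M\|$. Separating the cases $\Delta\le(\log\beta)/(2\nu)$ and $\Delta>(\log\beta)/(2\nu)$ in (12), and using Theorem 4.2, we get
$$c\left(\frac{\log\beta}\beta\right)^{1/\nu}\le\mathcal L(t)-\mathcal L_*\le C\left(\frac{\log t}t\right)^{1/(\nu+1)}.$$
This implies first $\log\beta\ge c\log t$, and then $\beta\ge cB_\nu(t)$. Theorem 4.1 gives $\beta\le CB_\nu(t)$. Substituting this on the left gives the lower bound on the loss. □

## D THE FIXED-INPUT CONSTRUCTION

This section proves Proposition C.2 for $d=3$, $k=2$. Here $M$ ranges over the matrices of rank at most two. Write $w_i=Mq_i$, and fix a small $\delta>0$.

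Row 1 has query $e_1$. Start from the six distractor keys $2e_l,-e_l$, $l\in[3]$. The function $\Sigma(w)=\sum_{j\ne0}e^{x_{1j}^\top w}$ is coercive, with positive definite Hessian and a nonzero minimizer. Apply an invertible linear map to these keys, depending continuously on $\delta\ge0$, to move the minimizer to $(1,-\delta,1)$. The output $f_1=1+1/(1+\Sigma(w_1))$ then has a unique, nondegenerate maximum at that point.

The selection rows are as follows.

| Row | Query | Gap vectors |
|---|---|---|
| 2 | $e_2$ | $h_1=(0,1,1)$, $h_2=(0,1,-1)$, $(1,-10,0)$ |
| 3 | $e_3$ | $h_3=(-1,1,0)$, $(0,-10,1)$ |
| 4 | $e_3-e_2$ | $h_4=(1,1,0)$ |

**Perturbing the data.** Now perturb all data by an amount that is sufficiently small relative to $\delta$. There are $c_j$ close to one with $c_1h_1+c_2h_2=c_3h_3+c_4h_4$. We can therefore choose linear coordinates $(x,y,z)$, close to the standard ones, in which the four functionals $c_jh_j^\top w$ are exactly
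$$y+z,\qquad y-z,\qquad y-x,\qquad y+x.$$
Write $w_i=(x_i,y_i,z_i)$ in these coordinates. Also, $q_4=\alpha_1q_1-\alpha_2q_2+\alpha_3q_3$, with $\alpha_1$ close to zero and $\alpha_2,\alpha_3$ close to one.

The perturbation of $f_1$ is $C^2$-small on compact sets, and the target of row 1 has uniformly small weight outside a large ball. So $f_1$ still has a unique maximizer, with $y<0$, and is strongly concave on a ball about it whose radius does not depend on $\delta$. Let $w^+=(x^+,0,z^+)$ maximize $f_1$ on $\{y\ge0\}$. It lies within $C\delta$ of $(1,0,1)$. The differential of $f_1$ at $w^+$ is a strictly negative multiple of $dy$. On the ball, concavity gives
$$f_1(w_1)\le f_1(w^+)-c_\delta\,y_1,\qquad c_\delta>0. \tag{13}$$
Put $\mathcal L^+=\Gamma(f_1(w^+),b_{20},b_{30},b_{40})$.

**The value $\mathcal L^+$ is approached.** Take
$$w_1=(x^+,\epsilon,z^+),\qquad w_2=s\Big(1,\frac\epsilon{2x^+},0\Big),\qquad w_3=s^2\Big(0,\frac\epsilon{2z^+},1\Big).$$
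These vectors are dependent, so they define a matrix of rank two. For small $\epsilon>0$, all gaps in rows 2–4 tend to infinity as $s\to\infty$. Letting $\epsilon\to0$ gives $\mathcal L_*\le\mathcal L^+$.

**The lower bound.** Suppose that $\bar{\mathcal L}\le\mathcal L^++\delta^2$. By (11), every $f_i$ is within $C\delta^2$ of its supremum. Hence $\Delta\ge1$, and $w_1$ is within $C\delta$ of $(1,0,1)$.

Row 2 gives $y_2\ge|z_2|+\Delta/2$ and $x_2\ge9y_2$. Since $\alpha_1w_1$ is small, row 4 gives $x_3+y_3\ge x_2/2$. Row 3 gives $y_3>x_3$. Thus $y_3\ge|x_3|$ and $y_3\ge x_2/4$, and the other gap of row 3 gives $z_3\ge9y_3$.

In particular, $w_2$ and $w_3$ are independent. The rank constraint forces
$$w_1=\mu_2\,w_2/x_2+\mu_3\,w_3/z_3.$$
Since $|z_2/x_2|$ and $|x_3/z_3|$ are at most $1/9$, the first and third coordinates give $\mu_2,\mu_3\ge1/2$. The second coordinate then gives
$$y_1\ge\frac12\Big(\frac{y_2}{x_2}+\frac{y_3}{z_3}\Big)\ge\sqrt{\frac{y_2y_3}{x_2z_3}}\ge c\sqrt{\frac\Delta{\|M\|}}.$$
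Some selection row has $1-p_{i0}\ge e^{-\Delta}/2$. By (11) and (13),
$$\bar{\mathcal L}-\mathcal L^+\ge c\big[e^{-\Delta}+(\Delta/\|M\|)^{1/2}\big].$$
This shows that $\mathcal L_*=\mathcal L^+$ and proves (12). □

## E THE LEARNED-EMBEDDING CONSTRUCTION

This section proves Proposition C.2 for $d=k$, where $M$ is unconstrained. We choose $\lambda>0$ small, then an integer $N$ large, then $\delta>0$ small. Unprimed constants and $O(\cdot)$ depend only on $k$. Primed constants may also depend on $\lambda$ and $N$.

Put $e_0=0$. Each level $m\in[k]$ has the rows below, and all of them are selection rows. Every row of level $m$ has the *guard* gap vectors $e_m$ and $e_m\pm e_j$ for $j>m$, together with one more gap vector $g$.

| Type | Query | $g$ | Range | Copies |
|---|---|---|---|---|
| link | $e_{m-1}-\delta e_m$ | $-e_{m-1}-\delta e_m$ | | 1 |
| I | $e_j+\lambda e_m$ | $\pm e_i+\lambda e_m$ | $1\le i,j<m$ | 1 |
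| II | $e_m$, and each $\pm e_j$ | $e_m$ | $1\le j<m$ | $N$ |
| III | $e_m$ | $\pm e_i$ | $1\le i<m$ | $N$ |

The open set consists of all datasets at Euclidean distance less than $\delta^2$ from this one. Let $\Gamma_*$ be the value of $\Gamma$ when all targets have weight one.

Choose $P$ to cancel the perturbation of the queries and keys, and to add $2\delta e_m$ to the query and to $g$ in each link. Add also an arbitrarily small positive multiple of $e_m$ to the queries of type II and the vectors $g$ of type III. With $M=\mathrm{diag}(s,s^2,\dots,s^k)$ and $s\to\infty$, all gaps diverge. Hence $\mathcal L_*\le\Gamma_*+C\delta^2$.

From now on, fix $(M,P)$ with $\bar{\mathcal L}\le\mathcal L_*+\delta^2$. Then $\|P\|\le C\delta$, and (11) gives $\Delta\ge1$. Every query and gap vector is within $C\delta$ of its tabulated value. For each row of type II or III, some copy has all its vectors within $\eta=C\delta/\sqrt N$ of their tabulated values. By our order of choices, both $\eta/\delta$ and $\delta^2/\eta$ are as small as we need.

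### E.1 The matrix is nearly diagonal

We claim that
$$M=\mathsf A\,\mathrm{diag}(\sigma_1,\dots,\sigma_k)\,\mathsf B,\qquad\mathsf A,\mathsf B=I+O(\eta),\qquad0<\sigma_1\le\dots\le\sigma_k. \tag{14}$$
We use Gaussian elimination, starting from the last coordinate. Suppose that $M=\mathsf A\big(S\oplus\mathrm{diag}(\sigma_{m+1},\dots,\sigma_k)\big)\mathsf B$, with $S\in\mathbb R^{m\times m}$ and $\mathsf A,\mathsf B=I+O(\eta)$.

For a row of level $m$, put $\tilde q=\mathsf Bq$, $\tilde h=\mathsf A^\top h$ and $w=\mathsf A^{-1}Mq$. Its gaps are $\tilde h^\top w>0$. The guards give
$$w_m\ge-C\delta\|w\|,\qquad|w_j|\le w_m+C\delta\|w\|\quad(j>m). \tag{15}$$
Thus $0<\|w\|\le C\|(w_1,\dots,w_m)\|\le C\|S\|$.

Now use $\tilde g^\top w>0$, taking the best copies for types II and III. For $i,j<m$, we obtain
$$|S_{ij}|\le C\lambda\|S\|,\qquad|S_{mj}|+|S_{im}|\le C\eta\|S\|,\qquad S_{mm}\ge-C\eta\|S\|.$$
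Therefore $\sigma_m:=S_{mm}\ge\|S\|/2>0$. Eliminating the last row and column of $S$ multiplies $\mathsf A$ and $\mathsf B$ by matrices $I+O(\eta)$. It leaves a Schur complement of norm at most $C\lambda\sigma_m\le\sigma_m$. Induction proves (14).

We now use the coordinates of (14), so $w_j=\sigma_j\tilde q_j$, and we put $\sigma_0=0$. The bounds (15) hold in these coordinates too. For a row of level $m$, a superscript $+$ sets the coordinates below $m$ to zero. In particular, $\|w-w^+\|\le C\sigma_{m-1}$.

### E.2 Each link forces a ratio of scales

In the link of level $m$, we have $\tilde q=e_{m-1}+O(\delta)$ and $\tilde g=-e_{m-1}+O(\delta)$. The coordinates below $m$ contribute at most $-\sigma_{m-1}/2$ to $\tilde g^\top w$. Hence
$$\Delta+\sigma_{m-1}/2\le\tilde g^\top w^+\le C\delta\|w^+\|.$$
It follows that $\|w-w^+\|\le C\delta\|w\|$, and (15) then gives $w_m\ge c\|w\|$.

Put $\hat w=w^+/w_m$, $y_m=\tilde q_m$ and $\zeta_m=\tilde g^\top\hat w$. Then $\|\hat w\|\le C$, both $y_m$ and $\zeta_m$ lie in $(0,C\delta]$, and
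$$\sigma_my_m\zeta_m=w_m\zeta_m\ge\Delta+\sigma_{m-1}/2. \tag{16}$$
Let $\epsilon=\max_m\max(y_m,\zeta_m)\le C\delta$. By (16),
$$\sigma_{m-1}\le2\epsilon^2\sigma_m,\qquad\Delta\le\epsilon^2\sigma_1\le C\epsilon^{2k}\|M\|. \tag{17}$$

### E.3 A competitor with smaller penalty

Let $M_s=\mathsf A\,\mathrm{diag}(s^j\sigma_j)\,\mathsf B$ and $s\to\infty$. We modify the embeddings so that all gaps diverge while the penalty falls by order $\delta\epsilon$. Different rows have separate embeddings, so we treat them one at a time.

**Rows of types I–III.** For $j>m$, replace $\tilde q_j$ by $s^{m-j}\tilde q_j$. By (15), $|\sigma_j\tilde q_j|\le C\sigma_m$, so (17) shows that this moves the query by $O(\epsilon^2)$. The gaps become $s^m(\tilde h^\top w^++o(1))$, and
$$\tilde h^\top w^+\ge-C\sigma_{m-1}\ge-C\epsilon^2\sigma_m.$$
In type II, every $\tilde h_m\ge1/2$, and we increase $\tilde q_m$ by $C\epsilon^2$. In types I and III, $\tilde q_m\ge\lambda/2$, and we move the target key so as to increase every $\tilde h_m$ by $C\epsilon^2/\lambda$. With these constants large enough, all gaps diverge. The total increase in the penalty is at most $C'(\delta\epsilon^2+\epsilon^4)\le C'\delta^2\epsilon$.

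**The keys of a link.** Drop the index $m$ from $y_m,\zeta_m$, and put $u=\mathsf A\hat w$. Let $P_0$ and $P_g$ be the embeddings of the target and of the distractor defining $g$. The current vector $g$ has $g^\top u=\zeta$. Its data part has inner product $-\delta+O(\eta)$ with $u$. Therefore
$$(P_0-P_g)^\top u\ge\zeta+\delta/2.$$
With $\mu=\zeta/(4\|u\|^2)$, replace $P_0$ by $P_0-\mu u$ and $P_g$ by $P_g+\mu u$. The penalty falls by
$$\mu(P_0-P_g)^\top u-\mu^2\|u\|^2\ge\mu\delta/2\ge c\delta\zeta.$$
After this change, $\tilde g^\top\hat w=\zeta/2$. By (16), every guard satisfies
$$\tilde h^\top\hat w\ge-C\sigma_{m-1}/w_m-\zeta/4\ge-C\zeta.$$
Put $w'=\hat w+C_1\zeta e_m$. Each guard has $\tilde h_m\ge1/2$, so $\tilde h^\top w'>0$ for a large constant $C_1$. Since $\tilde g_m=O(\delta)$, we also have $\tilde g^\top w'>0$.

**The query of a link.** Keep $\tilde q_j$ for $j<m$. For $j\ge m$, replace it by $s^{m-j-1/2}w'_j/\sigma_j$. The new gaps are $s^{m-1/2}(\tilde h^\top w'+o(1))$, so they diverge.

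As $s\to\infty$, the query tends to $q-\mathsf B^{-1}\tilde q^+$. By (17) and $\|\hat w\|\le C$,
$$\mathsf B^{-1}\tilde q^+=ye',\qquad e'=e_m+O(\eta).$$
The limiting query has $m$-th coordinate $O(\eta)$, while its data part has $m$-th coordinate $-\delta+O(\delta^2)$. Its embedding $P'$ therefore satisfies $P'^\top e'\ge\delta/2$. The old embedding was $P'+ye'$, so the penalty falls by at least $\delta y/2$.

Adding these changes and letting $s\to\infty$, we find
$$\mathcal L_*\le\Gamma_*+\tfrac12\|P\|^2-c\delta\epsilon+C'\delta^2\epsilon.$$
On the other hand, (11) gives $\bar{\mathcal L}\ge\Gamma_*+\frac12\|P\|^2+c'e^{-\Delta}$. For small $\delta$,
$$\bar{\mathcal L}-\mathcal L_*\ge\tfrac12c\delta\epsilon+c'e^{-\Delta}.$$
Together with (17), this proves (12) with $\nu=2k$. □

## F EXCEPTIONAL DATA

*Proof of Proposition 5.2.* We may assume $\theta\ge0$. Choose $m$ with $m/(m+1)>\theta$, and let $d=m+1$. A row with query $e_j$ and keys parallel to $e_i$ depends only on $M_{ij}$. With distractor keys $\alpha e_i$ and $-e_i$, where $\alpha>1$, its output has a unique nondegenerate maximum at $M_{ij}=-\log\alpha/(1+\alpha)$. Rescaling the keys rescales this point.

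Include a row maximized at $M_{jj}=1$ for each $j\le d$. Taking $\alpha$ close to one, include a row maximized at $M_{j,j+1}=-\delta$ for each $j\le m$, with $\delta>0$ small. Finally, for each $j\le m$, include a row with query $e_j$ and the single gap vector $e_{j+1}$.

Let $\mathcal L^+$ be the limit of the reduced loss along the rank-one matrices $M_{ij}=s^{i-j}$ as $s\to\infty$. If $\bar{\mathcal L}\le\mathcal L^++\delta^2$, then (11) puts every output within $C\delta^2$ of its supremum. Thus $M_{jj}\ge1/2$, $M_{j+1,j}>0$ and $|M_{j,j+1}|\le C\delta$. A rank-one matrix satisfies
$$M_{j,j+1}M_{j+1,j}=M_{jj}M_{j+1,j+1},\qquad M_{d1}\prod_{j=1}^mM_{j,j+1}=\prod_{j=1}^dM_{jj}.$$
The first identity gives $M_{j,j+1}>0$. By (11) and the second identity,
$$\bar{\mathcal L}-\mathcal L^+\ge c\sum_jM_{j,j+1}\ge c\|M\|^{-1/m}.$$
Hence $\mathcal L_*=\mathcal L^+$. As in Appendix C, every flow starting close enough to this value minimizes the loss.

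Suppose that a loss-minimizing flow had $\|M\|=O(t^\theta)$. By (4), $\|\Theta\|^2=O(t^\theta)$. Lemma C.1 would then give
$$ct^{-\theta/m}\le\mathcal L(t)-\mathcal L_*\le Ct^{\theta-1}.$$
This forces $\theta\ge m/(m+1)$, a contradiction. □
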